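Claude

*Autonomous unpublished manuscript*

Partial differential equations/Optimal control

# Temps minimal de contrôle d'équations des ondes couplées en cascade dans un domaine borné

**Résumé** – Nous déterminons le temps minimal de contrôlabilité exacte de $N$ équations des ondes en cascade bidiagonale par un seul contrôle, frontière ou localement distribué. Le domaine est borné, régulier et sans contact d'ordre infini avec ses tangentes. Les couplages sont positifs ou nuls, et continus en presque tout point de chaque rayon. Pour des couplages de signe quelconque, une condition de continuation unique s'ajoute à la condition sur les rayons.

# The minimal control time of cascade coupled wave equations in a bounded domain

**Abstract** – We determine the minimal time of exact controllability of $N$ wave equations in bidiagonal cascade, driven by one boundary or locally distributed control. The domain is bounded and smooth, with no contact of infinite order with its tangents. The couplings are continuous at almost every point of each generalized ray. For nonnegative couplings, the minimal time is the time needed for every ray to be in the $j$-th coupling region at $j$ instants and to be controlled at $N$ instants, in an interlacing order. It is at most $2N-1$ times the largest geometric control time of these regions, and this factor is optimal. For couplings of arbitrary sign, we obtain a condition on rays together with a unique continuation condition for eigenfunctions. The results come from an abstract theorem for operators that commute modulo compact operators.

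**Version française abrégée.** La méthode d'énergie de [1, 2, 3] contrôle les systèmes en cascade en temps assez grand. Les conditions optimales de [11, 12] concernent les variétés sans bord. Nous traitons, sous les hypothèses du résumé, les domaines à bord et le contrôle frontière. Les Théorèmes 2.1 et 2.2 portent sur deux équations, les Théorèmes 3.1 et 3.2 sur $N$ équations. Les énoncés abstraits supposent la propriété de commutation (A3), que nous démontrons pour le laplacien de Dirichlet. Pour un contrôle frontière, le cas où le temps est exactement le temps minimal n'est pas tranché.

## 1 Introduction

When a single control drives several coupled wave equations, its action has to pass from one component to the next through the coupling regions. We ask how long this takes for the cascade system

$$
\begin{cases}
y_j''+Ay_j+C_jy_{j+1}=0, & 1\le j\le N-1,\\
y_N''+Ay_N=Bv,
\end{cases}\tag{1}
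$$

where $N\ge2$. In the main example, $A$ is the Dirichlet Laplacian and $C_j$ is the multiplication by a function whose support may be disjoint from the control region.

For $N=2$, Alabau-Boussouira [1, Theorem 2.1], [2] proved exact controllability in an abstract setting, for bounded and unbounded control operators. She assumes that the coupling is nonnegative and preserves regularity, and that the control and the coupling each observe the free equation. She extended this to $N$ equations in [3], with boundary compatibility conditions on the coefficients when $N\ge4$. These results hold for sufficiently large times, and [1] points out that the method does not provide the minimal one.

On compact manifolds without boundary, Dehman, Le Rousseau and Léautaud [12] found the minimal time for $N=2$ and a smooth nonnegative coupling. Each geodesic must visit the coupling region between two visits to the control region. Still without boundary, Cui, Laurent and Wang [11] characterized the controllability of general smooth systems by an ordinary differential system along each geodesic and a unique continuation property for eigenfunctions. For boundary control of two equations in dimension one, see [4, 6]. To our knowledge, the minimal time for localized couplings in a multi-dimensional domain with boundary was not known, even for $N=2$.

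This Note gives that time for every $N$, for boundary as well as locally distributed controls, under the assumptions on the domain and coefficients stated in Section 2. For nonnegative couplings it is expressed by an explicit rule on the order in which rays meet the regions. The couplings need no derivatives and no compatibility conditions.

The reduction to a differential system along rays is the idea of [11, 12], and the compactness–uniqueness step is that of Bardos, Lebeau and Rauch [5]. Defect measures for systems at a boundary were developed by Burq and Lebeau [9]. We only use the scalar propagation theorem, from which we deduce a form of Egorov's theorem valid up to the boundary.

We now describe the abstract setting. Let $H$ and $G$ be complex Hilbert spaces, with $H$ infinite-dimensional.

**(A1)** $A$ is self-adjoint and positive definite in $H$, with compact resolvent. The operators $C_1,\dots,C_{N-1}$ are bounded and self-adjoint in $H$.

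We set $C_0=C_N=0$, $\Lambda=A^{1/2}$, $U(t)=e^{-it\Lambda}$ and $H_k=D(\Lambda^k)$, and we denote by $H_{-k}$ the dual of $H_k$. We distinguish two cases.

- Case (i): $B\in\mathcal L(G,H)$. We set $D=B^*$ and $n_j=N-j+1$.
- Case (ii): $B\in\mathcal L(G,H_{-2})$. We set $D=B^*\Lambda^{-1}$ and $n_j=N-j$.

We assume admissibility for one equation.

**(A2)** There is a constant $C$ such that $\int_0^1\|DU(t)f\|_G^2\,dt\le C\|f\|^2$ for all $f\in H_1$.

The state space is defined through time regularity. Given $Y=(y_j^0,y_j^1)_{1\le j\le N}\in(H\times H_{-1})^N$, define the formal time derivatives of the free solution by

$$
y_j^{k+2}=-Ay_j^k-C_jy_{j+1}^k,\qquad 0\le k<n_j. \tag{2}
$$

Let $X$ be the space of those $Y$ for which, for all $j$, we have $y_j^k\in H$ when $k\le n_j$, and $y_j^{n_j+1}\in H_{-1}$. We show in Section 4 that (1) is well posed in $X$ for $v\in L^2(0,T;G)$. We also show that

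$$
X=\prod_{j=1}^N\big(H_{n_j}\times H_{n_j-1}\big)\quad\text{if } C_jH_m\subset H_{m-1}\text{ for all } j \text{ and } 2\le m<n_j. \tag{3}
$$

For $N=2$ this condition is empty, so $X$ is the usual two-level energy space. System (1) is *exactly controllable in time $T>0$* if any state of $X$ can be steered to any other by some $v\in L^2(0,T;G)$.

## 2 Main results for 2-coupled cascade systems

We state the hypotheses for any $N$, since they are used again in Section 3. For $t\in\mathbb R$ and $\varphi\in C_c(\mathbb R)$, define bounded operators on $H$ by

$$
K_j(t)=\int_0^tU(-s)C_jU(s)\,ds,\qquad
\langle M(\varphi)f,g\rangle=\int\varphi(t)\,\langle DU(t)f,DU(t)g\rangle_G\,dt .
$$

**(A3)** The commutator of any two of the operators $K_j(t)$, $M(\varphi)$ is compact.

The classes of these operators then generate a commutative unital $C^*$-subalgebra $\mathfrak A$ of the Calkin algebra, the quotient of $\mathcal L(H)$ by the compact operators. Let $\mathcal R$ be the compact space of characters of $\mathfrak A$.

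For $\gamma\in\mathcal R$, the function $t\mapsto\gamma(K_j(t))$ is real and Lipschitz, and the functional $\varphi\mapsto\gamma(M(\varphi))$ is positive. Hence there are real functions $c_j^\gamma\in L^\infty(\mathbb R)$ and a nonnegative Radon measure $\kappa^\gamma$ such that

$$
\gamma(K_j(t))=\int_0^tc_j^\gamma(s)\,ds,\qquad \gamma(M(\varphi))=\int\varphi\,d\kappa^\gamma .
$$

We denote by $E_j^\gamma$ the support of the measure $c_j^\gamma\,dt$ for $j<N$, and by $E_N^\gamma$ the support of $\kappa^\gamma$.

We shall use the Fattorini condition:

**(F)** If $\lambda\in\mathbb C$, $\phi_0=0$ and $\phi_1,\dots,\phi_N\in H_2$ satisfy $(A-\lambda)\phi_j+C_{j-1}\phi_{j-1}=0$ for $1\le j\le N$ and $B^*\phi_N=0$, then all the $\phi_j$ vanish.

Finally, the sign and observability hypotheses of [1] lead to the following assumption, which we make only where stated.

**(A4)** The $C_j$ are nonnegative, and there are times $T_1,\dots,T_N$ with these properties. For $j<N$ and $T>T_j$, the operator $K_j(T)$ is coercive. For $T>T_N$, the form $\int_0^T\|DU(t)f\|_G^2\,dt$ is coercive on $H$.

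Throughout, $\inf\emptyset=+\infty$.

**Theorem 2.1.** *Let $N=2$ and assume (A1)–(A3). Let $T^\star$ be the infimum of the $T>0$ such that, for every $\gamma\in\mathcal R$, there are $t_1<t_2$ in $E_2^\gamma\cap(0,T)$ with $\int_{t_1}^{t_2}c_1^\gamma\,dt\neq0$.*

- *(a) For $T<T^\star$, system (1) is not exactly controllable in time $T$.*
- *(b) For $T>T^\star$, it is exactly controllable in time $T$ if and only if (F) holds.*
- *(c) Under (A4), condition (F) holds and $T^\star\le T_1+2T_2$.*

We now turn to wave equations. Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $n$. We assume that $\Gamma$ has no contact of infinite order with its tangent lines.

A *ray* is a unit speed generalized geodesic $\gamma:\mathbb R\to\overline\Omega$ in the sense of Melrose and Sjöstrand [18], [14, §24.3]. On a bounded time interval it consists of finitely many segments and arcs gliding on $\Gamma$, joined tangentially or by specular reflection. In the sense of distributions,

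$$
\ddot\gamma=-n(\gamma)\,\pi_\gamma ,\tag{4}
$$

where $\pi_\gamma$ is a nonnegative measure. It has an atom of mass $2|\dot\gamma\cdot n|$ at each transversal reflection, and its density on gliding arcs is the curvature of $\gamma$.

A bounded Borel function $c:\overline\Omega\to\mathbb R$ is called *ray-continuous* if, for every ray $\gamma$, it is continuous at the point $\gamma(t)$ for almost every $t$. Continuous functions qualify. So does $\mathbf 1_O$, if every ray spends zero time on the relative boundary of $O$ in $\overline\Omega$.

We take $H=L^2(\Omega)$, $A=-\Delta$ with Dirichlet condition, and $C_jf=c_jf$ with $c_j$ ray-continuous. We consider two kinds of control.

- Case (i), locally distributed control: $Bv=bv$, with $G=L^2(\Omega)$ and $b$ ray-continuous.
- Case (ii), boundary control: $y_N=bv$ on $\Gamma$, with $G=L^2(\Gamma)$ and $b\in C(\Gamma;\mathbb R)$. Here $B^*\phi=-b\,\partial_n\phi$.

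We call this the *wave setting*. Let $O_j$ be the set of points at which $c_j$ is continuous and nonzero. In case (i), a ray is *controlled at $t$* if $b$ is continuous and nonzero at $\gamma(t)$. In case (ii), it is controlled at $t$ if it is reflected transversally or glides with nonzero curvature at that instant, and $b(\gamma(t))\ne0$.

**Theorem 2.2.** *In the wave setting, let $N=2$ and $c_1\ge0$. Let $T^\star$ be the infimum of the $T>0$ such that every ray has instants $0<t_1<s<t_2<T$ at which it is, respectively, controlled, in $O_1$, and controlled. Then (1) is exactly controllable in every time $T>T^\star$ and in no time $T<T^\star$.*

**Remarks.** Theorem 2.1 identifies the threshold left open in [1, Theorem 2.1]. It removes the regularity assumption on the coupling, and parts (a) and (b) need no sign. In exchange it assumes (A3), which [1] does not require. Theorem 3.2 shows that (A3) always holds in the wave setting.

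Theorem 2.2 extends the rule of [12] to domains with boundary and to boundary control.

## 3 Generalization to N-coupled cascade systems

An *interlacing array* is a family of real numbers $(t_{j,i})_{1\le i\le j\le N}$ such that

$$
t_{j+1,i}<t_{j,i}<t_{j+1,i+1},\qquad 1\le i\le j<N .
$$

Row $j$ has $j$ entries, one in each gap of row $j+1$. Such arrays are also known as Gelfand–Tsetlin patterns. For $\gamma\in\mathcal R$ and $t_1<\dots<t_N$, set

$$
I^\gamma(t_1,\dots,t_N)=\int\prod_{1\le i\le j<N}c_j^\gamma(t_{j,i})\,dt_{j,i},\tag{5}
$$

where the integral runs over the interlacing arrays with last row $(t_1,\dots,t_N)$. Define

$$
T^\star=\inf\big\{T>0:\ \forall\gamma\in\mathcal R,\ \exists\,t_1<\dots<t_N\text{ in }E_N^\gamma\cap(0,T),\ I^\gamma(t_1,\dots,t_N)\ne0\big\}.
$$

**Theorem 3.1.** *Assume (A1)–(A3).*

- *(a) For $T<T^\star$, system (1) is not exactly controllable in time $T$. In case (i), this also holds for $T=T^\star$.*
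- *(b) For $T>T^\star$, the states reachable from $0$ in time $T$ form a closed subspace of finite codimension in $X$. The system is exactly controllable in time $T$ if and only if (F) holds.*
- *(c) If all $C_j\ge0$, then $T^\star$ is the infimum of the $T$ such that every $\gamma\in\mathcal R$ admits an interlacing array with $t_{j,i}\in E_j^\gamma\cap(0,T)$ for all $i\le j\le N$.*
- *(d) Under (A4), condition (F) holds and $T^\star\le(2N-1)\max_jT_j$. For $N=2$, we also have $T^\star\le T_1+2T_2$.*

**Theorem 3.2.** *Consider the wave setting.*

*(a) Hypotheses (A1)–(A3) hold. The families $(c_1^\gamma,\dots,c_{N-1}^\gamma,\kappa^\gamma)$ attached to the characters are exactly those obtained from the rays $\gamma$ by*

$$
c_j^\gamma(t)=c_j(\gamma(t)),\qquad
\kappa^\gamma=\begin{cases}b(\gamma(t))^2\,dt&\text{in case (i)},\\ 2\,b(\gamma(t))^2\,\pi_\gamma&\text{in case (ii)}.\end{cases}
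$$

*(b) Suppose that all $c_j\ge0$. Then $T^\star$ is the infimum of the $T$ such that every ray $\gamma$ admits an interlacing array in $(0,T)$ with*

$$
\gamma(t_{j,i})\in O_j\quad(i\le j<N),\qquad \gamma\text{ controlled at }t_{N,1},\dots,t_{N,N}.
$$

*System (1) is exactly controllable in every time $T>T^\star$ and in no time $T<T^\star$.*

Theorems 2.1 and 2.2 are the case $N=2$ of these results. As in [1], transmutation gives a parabolic consequence, in which the couplings may now change sign.

**Corollary 3.3.** *In the wave setting, assume $T^\star<\infty$ and (F). Then the system obtained from (1) by replacing each $y_j''$ with $y_j'$ is null controllable in every positive time, for all data in $L^2(\Omega)^N$.*

**Remarks.** In these remarks the couplings are nonnegative.

1. The minimal time depends only on the regions, and not on the size of the coefficients. For $N=3$, a ray must be controlled, pass through $O_2$, be controlled, pass through $O_2$, and be controlled again. It must also pass through $O_1$ between the two passages through $O_2$.

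2. Let $T_0$ be the largest of the geometric control times of the $O_j$ and of the control. Thus, in any open time interval longer than $T_0$, every ray meets each $O_j$ and is controlled. The proof of Theorem 3.1(d) gives $T^\star\le(2N-1)T_0$.

   Equality can occur. Take $\Omega=(0,1)$, $c_j=\mathbf 1_{[0,1/2)}$ and $b=\mathbf 1_{(1/2,1]}$, so that $T_0=1$. For $t>0$, the ray leaving $1/2$ to the left is controlled only in the intervals $(2i-1,2i)$, $i\ge1$. The $N$ entries of the last row are separated by visits to $O_{N-1}$, so they lie in distinct such intervals. Hence $T^\star=2N-1$.

3. Let $\Omega$ be a ball of radius $R$, controlled on its whole boundary, with each $c_j$ continuous and positive on $\Gamma$. Then $T^\star=2NR$. Indeed, in any longer time every ray is controlled at $N$ instants $t_{N,i}$, and we can take $t_{j,i}=t_{N,i}+(N-j)\varepsilon$ with $\varepsilon$ small. A diameter shows that no shorter time suffices.

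4. In case (ii), we make no claim at the critical time $T=T^\star$.

## 4 Proof of the abstract results

### 4.1 Reduction to a first order system

For $Y\in X$, set

$$
\xi_j=y_j^{n_j},\qquad \eta_j=-\Lambda^{-1}\big(y_j^{n_j+1}+C_j\xi_{j+1}\big).
$$

By (2), $\eta_j=\Lambda y_j^{n_j-1}$ whenever $n_j\ge1$. The map $J:Y\mapsto(\xi,\eta)$ is a bijection from $X$ onto $H^{2N}$. Indeed, $(\xi,\eta)$ determines $y_j^{n_j}$ and $y_j^{n_j+1}$. The other terms are then recovered, by descending induction on $j$ and $k$, from

$$
y_j^k=-A^{-1}\big(y_j^{k+2}+C_jy_{j+1}^k\big).\tag{6}
$$

We give $X$ the norm that makes $J$ isometric.

To prove (3), we argue by descending induction on $j$. If $y_{j+1}^k\in H_{n_j-1-k}$ for $k<n_j$, then $C_jy_{j+1}^k\in H_{n_j-2-k}$. By (2), the conditions $y_j^k\in H_{n_j-k}$ and $y_j^{k+2}\in H_{n_j-k-2}$ are therefore equivalent. This gives (3).

Consider the system

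$$
\xi_j'=-\Lambda\eta_j-C_j\xi_{j+1},\qquad \eta_j'=\Lambda\xi_j,\tag{7}
$$

with $Bv$ added to $\xi_N'$ in case (i), and $-\Lambda^{-1}Bv$ added to $\eta_N'$ in case (ii). Its generator is a bounded perturbation of a skew-adjoint operator. By (A2), and since admissibility is stable under bounded perturbations [21], it is well posed in $H^{2N}$ with $L^2$ controls.

Let $(\xi,\eta)$ solve (7), and put $Y(t)=J^{-1}(\xi(t),\eta(t))$. We check that $y_j=y_j^0$ solves (1). For $j=N$, this and the identity $y_N'=y_N^1$ are read directly from (7). For $j<N$, (7) gives $(y_j^k)'=y_j^{k+1}$ for $k=n_j$ and $k=n_j-1$. Differentiating (6) gives the same identity for $k\le n_j-2$, by descending induction on $j$ and $k$. Hence $y_j''=y_j^2=-Ay_j-C_jy_{j+1}$. Solutions of the triangular system (1) are unique, so $J$ conjugates (1) to (7).

The adjoint of (7) is

$$
p_j'=\Lambda q_j-C_{j-1}p_{j-1},\qquad q_j'=-\Lambda p_j,\tag{8}
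$$

with observation $Dp_N$ in case (i) and $-Dq_N$ in case (ii). The unknowns $w_j^\pm=(-2)^j(p_j\pm iq_j)$ satisfy

$$
(w_j^\pm)'=\mp i\Lambda w_j^\pm+C_{j-1}(w_{j-1}^++w_{j-1}^-).
$$

By duality [17, 21], exact controllability in time $T$ is equivalent to

$$
\|w(0)\|^2\le C\int_0^T\|D(w_N^++\epsilon w_N^-)\|_G^2\,dt,\tag{9}
$$

where $\epsilon=1$ in case (i) and $\epsilon=-1$ in case (ii).

### 4.2 The differential system attached to a character

For $\gamma\in\mathcal R$, let $R_\gamma(t)$ be the fundamental matrix, with $R_\gamma(0)=I$, of

$$
x_1'=0,\qquad x_{j+1}'=c_j^\gamma x_j\quad(1\le j<N).\tag{10}
$$

We say that $\gamma$ is *observed* on an open interval $\mathcal I$ if the only solution of (10) with $x_N=0$ on $E_N^\gamma\cap\mathcal I$ is zero.

**Lemma 4.1.** *A character $\gamma$ is observed on $\mathcal I$ if and only if $I^\gamma(t_1,\dots,t_N)\ne0$ for some $t_1<\dots<t_N$ in $E_N^\gamma\cap\mathcal I$. If all $C_j\geq0$, this holds if and only if there is an interlacing array with $t_{j,i}\in E_j^\gamma\cap\mathcal I$ for all $i\le j\le N$.*

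*Proof.* We use a classical computation for Chebyshev systems [15]. Let $x^{(k)}$ be the $k$-th column of $R_\gamma$. Let $\delta_j(t_1,\dots,t_j)$ be the determinant whose $i$-th row is

$$
\big(x_j^{(j)}(t_i),\,x_j^{(j-1)}(t_i),\dots,x_j^{(1)}(t_i)\big).
$$

Its first column consists of ones. In $\delta_{j+1}$, subtract from each row the preceding one and expand along the first column. By (10) and multilinearity,

$$
\delta_{j+1}(t_1,\dots,t_{j+1})=\int_{t_1}^{t_2}\!\!\cdots\!\int_{t_j}^{t_{j+1}}\delta_j(s_1,\dots,s_j)\prod_{i=1}^jc_j^\gamma(s_i)\,ds_j\cdots ds_1 .
$$

Since $\delta_1=1$, we obtain $\delta_N=I^\gamma$. Now $\gamma$ is observed on $\mathcal I$ exactly when the $N$ functions $x_N^{(k)}$ are linearly independent on $E_N^\gamma\cap\mathcal I$. This holds exactly when $\delta_N$ is nonzero at some $N$ points of that set.

If all $C_j\ge0$, then $c_j^\gamma\ge0$, and (5) is the mass of an open set for a nonnegative product measure. It is positive exactly when that open set meets the product of the supports. ∎

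Conjugation by $U(s)$ preserves $\mathfrak A$, because

$$
U(-s)K_j(t)U(s)=K_j(t+s)-K_j(s),\qquad U(-s)M(\varphi)U(s)=M(\varphi(\cdot-s)).
$$

The set of families $(c_j^\gamma,\kappa^\gamma)$ is therefore invariant under time translations. With Lemma 4.1, this gives the following property.

**(T)** Every character is observed on every open interval of length greater than $T^\star$. On any open interval of length less than $T^\star$, some character is not observed.

### 4.3 The Gramian modulo compact operators

**Lemma 4.2.** *The operators $\int_0^tU(\pm s)C_jU(\pm s)\,ds$, with equal signs, are compact. For $\psi\in C_c^\infty(\mathbb R)$, so is the operator defined by the form $\int\psi(t)\langle DU(t)f,DU(-t)g\rangle_G\,dt$.*

*Proof.* By (A2), the last form is defined for every Schwartz function $\psi$, and its norm is at most $C\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|\psi|$. On eigenvectors of $\Lambda$ with eigenvalues $\lambda$ and $\lambda'$, it contains the factor $\widehat\psi(\lambda+\lambda')$. It therefore has finite rank when $\widehat\psi$ has compact support, and such functions are dense in the Schwartz space.

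The same argument applies to $\int\psi(s)U(\pm s)C_jU(\pm s)\,ds$. Its norm is at most $C\|\psi\|_{L^1}$, so it is compact for every $\psi\in L^1$. ∎

For $0\le\varphi\in C_c^\infty(\mathbb R)$, let $Q(\varphi)$ be the nonnegative operator on $H^{2N}$ given by

$$
\langle Q(\varphi)w(0),w(0)\rangle=\int\varphi(t)\,\|D(w_N^++\epsilon w_N^-)\|_G^2\,dt .
$$

Let $S=\operatorname{diag}((-1)^j)_{1\le j\le N}$.

**Proposition 4.3.** *Modulo compact operators, $Q(\varphi)$ is a $2N\times2N$ matrix with entries in $\mathfrak A$. Its value at $\gamma$ is the matrix of the following Hermitian form on $\mathbb C^N\times\mathbb C^N$:*

$$
(a,a')\mapsto\int\varphi(t)\,|(R_\gamma(t)a)_N|^2\,d\kappa^\gamma(t)+\int\varphi(-t)\,|(R_\gamma(t)Sa')_N|^2\,d\kappa^\gamma(t).\tag{11}
$$

*Proof.* All times below lie in a fixed bounded interval. The function $W(t)=(U(-t)w^+(t),U(t)w^-(t))$ solves $W'=\mathcal C(t)W$, where $\mathcal C(t)$ is bounded and strongly continuous. Write $W(t)=\Phi(t)w(0)$ and $\mathcal K(t)=\int_0^t\mathcal C(s)\,ds$. Since $\Phi$ is Lipschitz in operator norm,

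$$
\Phi(t+h)=\big(I+\mathcal K(t+h)-\mathcal K(t)\big)\Phi(t)+O(h^2).
$$

Thus $\Phi(t)$ is the norm limit of the corresponding Euler products.

By Lemma 4.2, the blocks of $\mathcal K(t)$ that mix the two signs are compact. The two diagonal blocks have subdiagonal entries $K_j(t)$ and $-K_j(-t)$ respectively, and no other nonzero entries. Hence the class of $\Phi(t)$ has entries in $\mathfrak A$. At a character $\gamma$, the Euler products become those of (10) with coefficients $c_j^\gamma(t)$ and $c_j^\gamma(-t)$. The value of $\Phi(t)$ at $\gamma$ is therefore

$$
\operatorname{diag}\big(R_\gamma(t),\,SR_\gamma(-t)S\big).\tag{12}
$$

For $Z=(Z^+,Z^-)$, put $\mathcal D(t)Z=D(U(t)Z_N^++\epsilon U(-t)Z_N^-)$. The observation is then $\mathcal D(t)W(t)$. Let $Q_0(\psi)$ be the operator of the form $\int\psi(t)\|\mathcal D(t)Z\|_G^2\,dt$. By Lemma 4.2, this form equals

$$
\langle M(\psi)Z_N^+,Z_N^+\rangle+\langle M(\psi(-\,\cdot))Z_N^-,Z_N^-\rangle\tag{13}
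$$

up to a compact form.

Write $\varphi=\sum_l\varphi_l$, with $O(1/h)$ smooth nonnegative terms supported in intervals $\mathcal I_l=[t_l-h,t_l+h]$. For $w(0)\in H_1^{2N}$, Minkowski's inequality and (A2) give

$$
\big\|\mathcal D(\cdot)\big(W(\cdot)-W(t_l)\big)\big\|_{L^2(\mathcal I_l;G)}\le C\int_{\mathcal I_l}\|W'(s)\|\,ds\le Ch\|w(0)\| .
$$

To justify this, first apply a finite rank spectral projection of $\Lambda$ to $W$, then remove it by Fatou's lemma. The squares of these errors sum to $O(h)\|w(0)\|^2$. Consequently,

$$
Q(\varphi)=\lim_{h\to0}\sum_l\Phi(t_l)^*Q_0(\varphi_l)\Phi(t_l)
$$

in operator norm. By (12) and (13), the classes of these sums have entries in $\mathfrak A$, and their values at $\gamma$ converge to (11). ∎

### 4.4 Proof of Theorem 3.1

**(a)** Suppose that (9) holds with $T<T^\star$. Choose $\varphi\ge\mathbf 1_{(0,T)}$ supported in an open interval $\mathcal I$ of length less than $T^\star$. Then $Q(\varphi)$ is coercive, so (11) is positive definite for every $\gamma$. Every character is thus observed on $\mathcal I$, which contradicts (T).

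In case (i), the form on the right of (9) is norm continuous in $T$. The set of times for which (9) holds is then open, so it cannot contain $T^\star$.

**(b)** Let $T>T^\star$. Choose $\varphi\in C_c^\infty(0,T)$ with $0\le\varphi\le1$, equal to $1$ on an open interval $\mathcal I$ of length greater than $T^\star$. By (T), applied to $\mathcal I$ and $-\mathcal I$, the form (11) is positive definite for every $\gamma$. Since $\mathfrak A\simeq C(\mathcal R)$, the operator $Q(\varphi)$ is invertible modulo compact operators. It is therefore Fredholm and nonnegative, and

$$
\|w(0)\|^2\le C\int_0^T\|D(w_N^++\epsilon w_N^-)\|_G^2\,dt+\|Pw(0)\|^2,
$$

where $P$ is the finite rank orthogonal projection onto its kernel. The observation map on $(0,T)$ thus has closed range and a finite-dimensional kernel $\mathcal N_T$. By duality, the reachable space is closed and has finite codimension. Moreover, (9) holds if and only if $\mathcal N_T=\{0\}$.

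Suppose that $\mathcal N_T\ne\{0\}$. For $t>T^\star$, the spaces $\mathcal N_t$ are finite-dimensional and decrease with $t$. Hence $\mathcal N_{T'}=\mathcal N_{T''}$ for some $T^\star<T'<T''<T$. This nonzero space is invariant under the flow of (8) for times in $[0,T''-T']$, and so for all positive times. It therefore contains an eigenvector of the generator whose observation vanishes. Conversely, such an eigenvector belongs to $\mathcal N_T$.

Let $(p,q)$ be an eigenvector of the generator of (8), with eigenvalue $s$. Then $s\ne0$ and $q_j=-s^{-1}\Lambda p_j$. The vectors $\phi_j=s^{-j}p_j$ belong to $H_2$ and satisfy

$$
(A+s^2)\phi_j+C_{j-1}\phi_{j-1}=0 .
$$

The observation is a nonzero multiple of $B^*\phi_N$. This computation can be reversed, since a nonzero solution of the system in (F) has $\lambda>0$. Thus $\mathcal N_T=\{0\}$ if and only if (F) holds.

**(c)** This follows from Lemma 4.1.

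**(d)** Suppose that $\phi\ne0$ solves the system in (F), and let $j$ be the first index with $\phi_j\ne0$. Then $\phi_j$ is an eigenvector of $A$ and $\lambda$ is real. If $j<N$, then

$$
\langle C_j\phi_j,\phi_j\rangle=-\langle(A-\lambda)\phi_{j+1},\phi_j\rangle=0,\tag{14}
$$

which contradicts the coercivity of $K_j(T)$. If $j=N$, then $B^*\phi_N=0$ contradicts the last condition in (A4). Hence (F) holds.

By (A4) and translation invariance, each $E_j^\gamma$ meets every open interval of length greater than $T_j$. Let $T>(2N-1)\max_jT_j$, and divide $(0,T)$ into $2N-1$ equal open intervals, numbered from the left. Choose $t_{j,i}\in E_j^\gamma$ in the interval numbered $N-j+2i-1$. This array interlaces, so $T^\star\le T$ by (c). For $N=2$, use three intervals slightly longer than $T_2$, $T_1$ and $T_2$. ∎

## 5 Proof of the results for wave and heat equations

Hypothesis (A1) is clear. Hypothesis (A2) is immediate in case (i). In case (ii) it is the classical $L^2$ bound on the normal derivative of finite energy solutions [17]. The main point is (A3).

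### 5.1 The scalar propagation theorem

Let $\Sigma$ be the compact space obtained from $\overline\Omega\times S^{d-1}$ by identifying each direction at a boundary point with its specular reflection. Under our contact assumption, each point of $\Sigma$ is the initial condition of exactly one ray, and the resulting flow $(\Psi_t)$ is continuous on $\mathbb R\times\Sigma$ [18], [14, §24.3]. We identify $\Sigma$ with the set of rays.

We use the following result of Lebeau [16] and Burq–Gérard [8] on the defect measures of [13]; see also [7, 9].

**Propagation theorem.** *Let $u_k$ solve the Dirichlet wave equation in $\Omega$, with data tending weakly to zero in $H_0^1\times L^2$, and extend $u_k$ by zero outside $\Omega$. Suppose that $(\partial_tu_k)$ has a microlocal defect measure $\mu$. This means that*

$$
\langle P\partial_tu_k,\partial_tu_k\rangle\to\int p\,d\mu
$$

*for every compactly supported classical pseudodifferential operator $P$ of order zero on $\mathbb R^{1+d}$, with principal symbol $p(t,x,\tau,\zeta)$. Then:*

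- *$\mu$ is carried by $\{x\in\overline\Omega,\ |\zeta|=|\tau|\}$;*
- *the defect measure of $(\nabla_{t,x}u_k)$ is $\tau^{-2}(\tau,\zeta)\otimes(\tau,\zeta)\,\mu$;*
- *the image of $\mu$ on $\mathbb R\times\Sigma$ under $(t,x,\tau,\zeta)\mapsto(t,x,-\zeta/\tau)$ is invariant under $(t,\rho)\mapsto(t+s,\Psi_s\rho)$ for all $s$.*

In the coordinates $(t,\Psi_{-t}\rho)$, this image is invariant under time translations. It therefore equals $dt\otimes m$ for a finite nonnegative measure $m$ on $\Sigma$. Each ray has only countably many reflections, so its velocity is defined for almost every $t$. Writing $\partial_0=\partial_t$ and $\theta(t)=(-1,\dot\gamma(t))$, we obtain

$$
\lim_k\iint a\,\partial_\alpha u_k\,\overline{\partial_\beta u_k}\,dx\,dt=\int_\Sigma\int_{\mathbb R}a(t,\gamma(t))\,\theta_\alpha(t)\theta_\beta(t)\,dt\,dm(\gamma)\tag{15}
$$

for $a\in C_c(\mathbb R\times\overline\Omega)$ and $0\le\alpha,\beta\le d$.

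### 5.2 An Egorov theorem up to the boundary

We use Calkin's representation [10]. Fix a free ultrafilter on $\mathbb N$. From now on, limits in $k$ are taken along it. Let $\mathcal E$ be the Hilbert space obtained by separating and completing the space of weakly null sequences $f=(f_k)$ in $H$, with inner product $\lim_k\langle f_k,g_k\rangle$.

A bounded operator $L$ on $H$ acts termwise and defines an operator $\widetilde L$ on $\mathcal E$. If $L$ is compact, then $\widetilde L=0$. If it is not, some weakly null sequence satisfies $\inf_k\|Lf_k\|>0$, so $\widetilde L\ne0$. We thus have a faithful representation of the Calkin algebra.

**Proposition 5.1.** *There is an injective unital $*$-homomorphism $\sigma:C(\Sigma)\to\mathcal L(\mathcal E)$ such that, for all $g\in C(\overline\Omega)$ and $t\in\mathbb R$,*

$$
\sigma\big(\gamma\mapsto g(\gamma(t))\big)=\big(U(-t)\,g\,U(t)\big)^{\sim}.\tag{16}
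$$

*Proof. Step 1: a positive map.* Given a weakly null sequence $f$, set $u_k=\Lambda^{-1}U(t)f_k$. Countably many limits along the ultrafilter can be realized along a single subsequence. By separability, these limits therefore define a defect measure to which the propagation theorem applies. Let $m_f$ be the corresponding measure in (15). The defect measure is a quadratic function of $f$, and $m_f$ depends linearly on it. Hence $f\mapsto\int F\,dm_f$ is a quadratic form for each $F\in C(\Sigma)$.

We claim that, for every fixed $t$ and every $g\in C(\overline\Omega)$,

$$
\lim_k\langle gU(t)f_k,U(t)f_k\rangle=\int_\Sigma g(\gamma(t))\,dm_f(\gamma).\tag{17}
$$

It suffices to consider real $g\in C^\infty(\overline\Omega)$. The local energies

$$
e_k(t)=\frac12\int_\Omega g\,\big(|\partial_tu_k|^2+|\nabla u_k|^2\big)\,dx
$$

are uniformly Lipschitz, since $e_k'=-\operatorname{Re}\int\overline{\partial_tu_k}\,\nabla g\cdot\nabla u_k\,dx$. By (15), $\lim_ke_k(t)$ therefore equals the right-hand side of (17) for every $t$.

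To compare it with the left-hand side, we use the identity

$$
[\Lambda,g]=\frac1\pi\int_0^\infty s^{1/2}(A+s)^{-1}[A,g](A+s)^{-1}\,ds\quad\text{on }H_2 .
$$

We have $[A,g]\in\mathcal L(H_1,H)$ and $\|\Lambda^{1/2}(A+s)^{-1}\|\le C(1+s)^{-3/4}$. Thus $[\Lambda,g]\Lambda^{-1/2}$ is bounded and $[\Lambda,g]\Lambda^{-1}$ is compact. Since $u_k(t)\to0$ in $L^2$, it follows that

$$
\int_\Omega g|\nabla u_k|^2dx=\langle\Lambda(gu_k),\Lambda u_k\rangle+o(1)=\langle gU(t)f_k,U(t)f_k\rangle+o(1).
$$

Also $\partial_tu_k=-iU(t)f_k$. This proves (17).

Taking $g=1$ gives $m_f(\Sigma)=\|f\|_{\mathcal E}^2$. The formula $\langle\sigma(F)f,f\rangle=\int F\,dm_f$ therefore defines a positive unital linear map $\sigma$, and it satisfies (16).

*Step 2: multiplicativity.* This is the standard multiplicative domain argument. By Stinespring's theorem [20], a positive unital map on $C(\Sigma)$ has the form $\sigma(F)=V^*\varpi(F)V$, where $\varpi$ is a unital $*$-representation and $V$ is an isometry.

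Let $F(\gamma)=g(\gamma(t))$ with $g$ real. By (16), $\sigma(F^2)=\sigma(F)^2$, that is,

$$
V^*\varpi(F)(I-VV^*)\varpi(F)V=0 .
$$

Hence $\varpi(F)$ leaves the range of $V$ invariant. These functions $F$ separate rays. By the Stone–Weierstrass theorem, the range of $V$ is invariant under $\varpi(F)$ for every $F\in C(\Sigma)$. Thus $\sigma$ is multiplicative.

*Step 3: injectivity.* The kernel of $\sigma$ is the ideal of functions vanishing on some closed set $\Sigma_0$, and every $m_f$ is carried by $\Sigma_0$.

Let $x_0\in\Omega$ and $e\in S^{d-1}$, and choose $t_0>0$ with $B(x_0,3t_0)\subset\Omega$. For $0<r<t_0$, take $a\in C_c^\infty(B(x_0,r))$ of $L^2$ norm one. Set

$$
z_k(t,x)=e^{ik(x\cdot e-t)}a(x-te),\qquad f_k=z_k(0,\cdot).
$$

On $[0,t_0]$, the function $(\partial_t^2-\Delta)z_k$ is $e^{ik(x\cdot e-t)}$ times a fixed smooth function, so it tends to zero in $L^1(0,t_0;H^{-1})$. Moreover,

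$$
\|(\Lambda-k)f_k\|\le k^{-1}\|(A-k^2)f_k\|\le C .
$$

The sequence $\partial_tz_k(0)+i\Lambda f_k$ is thus bounded in $L^2$. It tends to zero against test functions, and hence strongly in $H^{-1}$. The energy estimate in $L^2\times H^{-1}$ gives $U(t)f_k-z_k(t)\to0$ in $L^2$ for $0\le t\le t_0$.

By (17), the probability measure $m_f$ is carried by rays with $|\gamma(0)-x_0|\le r$ and $|\gamma(t_0)-x_0-t_0e|\le r$. These rays are straight on $[0,t_0]$. Letting $r\to0$ shows that $(x_0,e)\in\Sigma_0$. Such points are dense in $\Sigma$, so $\Sigma_0=\Sigma$. ∎

### 5.3 Proof of Theorem 3.2

*Couplings and locally distributed control.* Let $c$ be ray-continuous and $0\le\psi\in L^1(\mathbb R)$. Put

$$
L_c=\int\psi(t)\,U(-t)\,c\,U(t)\,dt,\qquad F_c(\gamma)=\int\psi(t)\,c(\gamma(t))\,dt .
$$

If $c$ is continuous, then (15), with an approximation of $\psi$ in $L^1$, gives $\widetilde L_c=\sigma(F_c)$.

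In general, choose continuous functions $c_l^-\le c\le c_l^+$ that converge monotonically to the lower and upper semicontinuous envelopes of $c$. By ray-continuity, $F_{c_l^+}-F_{c_l^-}$ decreases pointwise to zero on $\Sigma$. The convergence is uniform by Dini's theorem, so $F_c$ is continuous. The inequalities

$$
\sigma(F_{c_l^-})\le\widetilde L_c\le\sigma(F_{c_l^+})
$$

then give $\widetilde L_c=\sigma(F_c)$. This identifies the operators $K_j(t)$, and also $M(\varphi)$ in case (i), by taking $c=b^2$.

*Boundary control.* In case (ii),

$$
\langle M(\varphi)f_k,f_k\rangle=\iint_{\mathbb R\times\Gamma}\varphi\,b^2\,|\partial_nu_k|^2 .
$$

Let $h\in C_c^\infty(\mathbb R\times\overline\Omega;\mathbb R^d)$. Multiplying the wave equation by $h\cdot\nabla\overline{u_k}$ gives Rellich's identity

$$
\begin{aligned}
\frac12\iint_{\mathbb R\times\Gamma}h\cdot n\,|\partial_nu_k|^2
=\operatorname{Re}\iint_{\mathbb R\times\Omega}\Big[&\tfrac12(\operatorname{div}h)\big(|\partial_tu_k|^2-|\nabla u_k|^2\big)\\
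&+\sum_{i,l}\partial_ih_l\,\partial_iu_k\,\overline{\partial_lu_k}-\partial_tu_k\;\partial_th\cdot\nabla\overline{u_k}\Big].
\end{aligned}
$$

By (15), the right-hand side tends to $\int\Theta_h\,dm_f$, where

$$
\Theta_h(\gamma)=\int\big[\partial_th+(\dot\gamma\cdot\nabla)h\big](t,\gamma(t))\cdot\dot\gamma(t)\,dt=\int(h\cdot n)(t,\gamma(t))\,d\pi_\gamma(t).
$$

The second equality is an integration by parts using (4).

The first expression shows that $\Theta_h$ is continuous on $\Sigma$. Indeed, when rays converge, their velocities converge except at the reflection times of the limit ray, and dominated convergence applies.

Now approximate $\varphi b^2$ uniformly by functions $h\cdot n$ supported in a fixed compact set. The boundary integrals are bounded by (A2). The masses of the measures $\pi_\gamma$ on a compact interval are uniformly bounded, as one sees from $\Theta_h$ with $h\cdot n\ge0$ everywhere and $h\cdot n\ge1$ on that interval. We can therefore pass to the limit:

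$$
\widetilde{M(\varphi)}=\sigma\Big(\gamma\mapsto2\int\varphi(t)\,b(\gamma(t))^2\,d\pi_\gamma(t)\Big).
$$

*Proof of (a).* All the generators of $\mathfrak A$ are represented in the commutative algebra $\sigma(C(\Sigma))$. The representation of the Calkin algebra is faithful, so (A3) holds. Since $\sigma$ is injective, $\mathfrak A$ is identified with a unital $C^*$-subalgebra of $C(\Sigma)$. Its characters are exactly the restrictions of the evaluations at points of $\Sigma$. The formulas above then give (a).

*Proof of (b).* For $j<N$, ray-continuity shows that $E_j^\gamma$ is the closure of $\{t:\gamma(t)\in O_j\}$. Likewise, $E_N^\gamma$ is the closure of the set of instants at which $\gamma$ is controlled. The interlacing inequalities are strict, so these closures can be removed in Theorem 3.1(c). This gives the formula for $T^\star$.

It remains to check (F) when $T^\star<\infty$. Each $c_j$ is then positive on a nonempty open subset of $\Omega$, and $b$ is nonzero on a nonempty open subset of $\Omega$ or of $\Gamma$. Let $\phi_j$ be the first nonzero component of a solution of the system in (F). It is a Dirichlet eigenfunction. If $j<N$, it vanishes on an open set by (14). If $j=N$, either it vanishes on an open set or its Cauchy data vanish on an open part of $\Gamma$. Unique continuation excludes each of these cases. Thus (F) holds, and Theorem 3.1 concludes the proof. ∎

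### 5.4 Proof of Corollary 3.3

We follow Miller's transmutation method [19]. Let $(\mathcal Ly)_j=Ay_j+C_jy_{j+1}$. After an arbitrarily short free evolution, the parabolic state $y^0$ belongs to the domain of every power of $\mathcal L$. By (2), $(y^0,0)\in X$.

By Theorems 3.1 and 3.2, there are a solution $z(s)$ of (1) and a control $g(s)$ that bring this state to rest in a time $\ell>T^\star$. Extend both evenly in $s$, and by zero for $|s|>\ell$.

For every sufficiently small $T>0$, [19] provides a solution $k\in L^2((0,T)\times(-\ell,\ell))$ of $\partial_tk=\partial_s^2k$ that is weakly continuous in time with values in measures, with $k(0)=\delta_0$ and $k(T)=0$. Set

$$
y(t)=\int k(t,s)z(s)\,ds,\qquad v(t)=\int k(t,s)g(s)\,ds .
$$

Then $v\in L^2(0,T;G)$. Since $z\in H_0^2(-\ell,\ell;H_{-2}^N)$, we may integrate twice by parts in $s$. This shows that $y$ solves the parabolic system with control $v$. Finally, $y(0)=y^0$ and $y(T)=0$. ∎
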